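# A Short Analysis of the Differentially Private Spectrum Auction DEAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectrum auction should earn revenue without exposing bids through the price it announces. Zhu, Li, Wu, Shin and Chen designed DEAR for this purpose. It draws a single price from a fixed finite set $\mathbb P\subset(0,1]$. For single-channel bidders with unit-disk interference, they proved that the price is $2\epsilon$-differentially private, that the auction is $4\epsilon$-truthful, and that the expected revenue is at least $OPT/7-3\ln(e+\epsilon\,OPT|\mathbb P|)/\epsilon$. Here $OPT$ is the best revenue at a single price in $\mathbb P$. We derive each guarantee from one display involving the normalizing constant of the price distribution, citing nothing beyond Jensen's inequality. The proof also gives better bounds for the same mechanism: $\epsilon$-privacy of the price, $\epsilon$-truthfulness, and expected revenue at least $OPT/7-\ln|\mathbb P|/\epsilon$. The same three displays cover the extension to multi-channel bidders, whose budgets are taken as given.

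**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless Communication

**General Terms:** Theory, Economics

**Keywords:** Spectrum Auction, Exponential Mechanism, Short Proofs

## 1. INTRODUCTION

A wireless channel can be leased to many users at once, provided they are far enough apart. An owner who auctions idle channels must therefore choose both a price and a compatible set of winners. A price that follows the bids closely earns more, but it also reveals more about them and is easier to manipulate.

Zhu *et al.* [1] balanced these goals with DEAR. The mechanism divides the plane into hexagons of seven colors and computes, at each price, the revenue of the best color. It then selects a price by the exponential mechanism [2]. Their main result has three parts: privacy, approximate truthfulness and approximate revenue maximization [1, Theorems 2–4]. They extend it to bidders with budgets [1, Theorems 5 and 6].

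Their revenue proof compares two level sets, derives a tail bound, converts it to an expectation and tunes a threshold. Their truthfulness proof uses the privacy theorem and treats underbids and overbids separately. Shorter general arguments exist, which obtain revenue through Shannon entropy and truthfulness through privacy.

In this paper, we avoid both intermediate steps. DEAR selects price $\rho$ with probability $w(\rho)/Z$, and we work with the number $Z$ directly. The results, all in the model of [1], are as follows.

- Raising one bid multiplies each weight, and hence $Z$, by a factor in $[1,e^\epsilon]$. This makes the price $\epsilon$-differentially private.
- A bidder's expected utility, multiplied by $Z$, is maximized exactly by her true value. This makes single-channel DEAR $\epsilon$-truthful for every $\epsilon>0$, with no case analysis.
- The reciprocal of the selected weight has mean $|\mathbb P|/Z$. For single-channel bidders, this gives expected revenue at least $OPT/7-\ln|\mathbb P|/\epsilon$ against the single-price optimum.
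- The guarantees for multi-channel bidders with given budgets are special cases of the same statements.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 recalls DEAR and contains the proof. Section 5 specializes it to budgets. Section 6 compares it with earlier proofs, and Section 7 concludes.

## 2. RELATED WORK

The model, the mechanism and the counting argument behind the factor 7 are those of Zhu *et al.* [1]. They took the hexagonal grouping from Al-Ayyoub and Gupta [3]. The coloring and its arithmetic are the classical cellular reuse pattern [4]. Other private spectrum auctions were given by Zhu and Shin [5], who assume known value distributions, and by Chen *et al.* [6], who treat double auctions. We know of no later paper that shortens the analysis of DEAR itself.

McSherry and Talwar [2] introduced the exponential mechanism and the level-set argument used in [1]. They also observed that privacy implies approximate truthfulness. Pai and Roth [7] explain how that implication applies when truthful reporting is optimal for each fixed outcome, as it is at a posted price. The estimate $1-e^{-\epsilon}\le\epsilon$, with which we make a multiplicative incentive bound additive, is used for that purpose in [6].

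Monotone scores are known to save a factor of two in privacy; see, *e.g.*, Durfee and Rogers [8, Lemma 4.1]. Our privacy proof is this standard argument, applied to the observation that DEAR's score is monotone in each bid.

The additive loss $\ln|\mathbb P|/\epsilon$ for exponential weights is also known. The shortest proof we found writes the expected score in terms of entropy and then uses the fact that the uniform distribution maximizes entropy. It appears in Bassily *et al.* [9], in Steinke and Ullman [10, Claim 2.3], and recently in Høgsgaard *et al.* [11, Lemma 3]. Huang and Kannan [12] used the related free-energy principle in mechanism design. Our revenue step rests on the same convexity, in the form familiar from the Gibbs–Bogoliubov inequality of statistical mechanics. We do not claim that inequality as new.

## 3. PRELIMINARIES

We state the model so that it includes both versions of DEAR, and then recall two definitions.

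### 3.1 Auction Model

There are $c\ge1$ identical channels and $n$ bidders at fixed points of the plane. Two bidders *interfere* if their distance is at most 2, and then they cannot share a channel. A finite nonempty price set $\mathbb P\subset(0,1]$ is fixed before bidding.

Bidder $i$ has value $v_i\in(0,1]$ per channel and bids $b_i\in(0,1]$. We represent an absent bidder by $b_i=0$. If she receives $x_i$ channels at price $\rho$ each, her utility is $(v_i-\rho)x_i$. Her *demand* at price $\rho$ is

$$d_i(\rho)=\begin{cases}m_i(\rho)&\text{if }b_i\ge\rho,\\0&\text{otherwise,}\end{cases}$$

where the quota $m_i(\rho)$ does not depend on the bids. The quota and a scale $s$ are set as follows.

- **Basic DEAR:** $m_i(\rho)=1$ and $s=1$.
- **Extended DEAR:** $m_i(\rho)=\lfloor B_i/\rho\rfloor$ for a given budget $B_i\in[0,c]$, and $s=c$.

In both cases $s\ge1$ and $\rho\,m_i(\rho)\le s$.

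As in [1, Lemma 1], $OPT$ is the optimal single-price revenue for the submitted bids. It is the maximum of $\rho\sum_i x_i$ over $\rho\in\mathbb P$ and interference-free allocations with $x_i\le d_i(\rho)$. In the basic model, if all bids lie in $\mathbb P$ as in [1], no price outside $\mathbb P$ does better, since a price can be raised to the lowest winning bid.

### 3.2 Related Solution Concepts

**Definition 1 ($\gamma$-truthfulness).** An auction is *$\gamma$-truthful* if, whatever the others bid, no bidder can raise her expected utility by more than $\gamma$ by bidding something other than her value.

**Definition 2 (Differential privacy [13]).** The selected price $p$ is *$\epsilon$-differentially private* if $\Pr_{b'}[p\in S]\le e^\epsilon\Pr_b[p\in S]$ for every $S\subseteq\mathbb P$ and all profiles $b,b'$ that differ in one bid.

The convention $b_i=0$ makes this include adding or removing a bidder. The protected output is the price, as in [1, Theorem 2]. The list of winners cannot have this property, because an absent bidder never wins.

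## 4. DEAR

This section recalls the mechanism and proves its guarantees. Throughout, $\epsilon>0$ is arbitrary.

### 4.1 Proof Rationale

At a fixed price, DEAR asks each bidder only whether she accepts it. The weight of that price and the allocation at that price depend on nothing else about her bid. Different prices interact only through the sum $Z$ of their weights. We therefore need two facts about $Z$: one bid changes it little, and it is large when $OPT$ is large.

### 4.2 Design Details

**Step 1: Grouping.** Tile the plane by regular hexagons of side 1, assigning each boundary point to one adjacent hexagon. The centers are $j\vec e_1+k\vec e_2$ with $j,k\in\mathbb Z$, where $\vec e_1,\vec e_2$ have length $\sqrt3$ and meet at $60^\circ$. The uniform seven-coloring gives this hexagon the color $j-2k \bmod 7$. Call the color classes $g_1,\dots,g_7$.

Bidders in one hexagon interfere, since its diameter is 2. Bidders in different hexagons of one color do not. Indeed, the two centers differ by a nonzero vector $j\vec e_1+k\vec e_2$ with $j\equiv2k\pmod 7$. Its squared length is $3(j^2+jk+k^2)$, and $j^2+jk+k^2\equiv7k^2\equiv0\pmod7$. So the centers are at least $\sqrt{21}$ apart, and the bidders at least $\sqrt{21}-2>2$.

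**Step 2: Weights.** At price $\rho$, replace bidder $i$ by $d_i(\rho)$ *virtual bidders*, each wanting one channel. Let $D_H(\rho)$ be their number in hexagon $H$. In each $H$, choose $\min\{c,D_H(\rho)\}$ of them uniformly at random as candidates. Keep the color with the most candidates, breaking ties by a fixed rule. Selling to its candidates earns

$$Q_b(\rho)=\rho\max_{1\le k\le7}\sum_{H\in g_k}\min\{c,D_H(\rho)\}.\tag{1}$$

Set

$$w_b(\rho)=e^{\epsilon Q_b(\rho)/s},\qquad Z_b=\sum_{\rho\in\mathbb P}w_b(\rho).$$

**Step 3: Price and allocation.** Select $p=\rho$ with probability $w_b(\rho)/Z_b$. Each candidate kept at that price receives one channel and pays $p$, with distinct channels used inside each hexagon. By Step 1, this allocation is interference-free.

Only occupied hexagons matter, and virtual bidders can be stored as counts. The number of arithmetic and sampling operations is therefore polynomial in $n$, $c$ and $|\mathbb P|$.

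### 4.3 Analysis

Suppose $b'$ is obtained from $b$ by raising bidder $i$'s bid. At each price $\rho$, one count $D_H(\rho)$ grows by $0$ or $m_i(\rho)$, and the others stay fixed. So the maximum in (1) grows by an amount in $[0,m_i(\rho)]$, and $Q$ grows by an amount in $[0,s]$. Exponentiating, and then summing over $\rho$, gives

$$1\le\frac{w_{b'}(\rho)}{w_b(\rho)}\le e^\epsilon,\qquad 1\le\frac{Z_{b'}}{Z_b}\le e^\epsilon.\tag{2}$$

We begin with privacy.

**Theorem 1.** *In both versions of DEAR, the price is $\epsilon$-differentially private in the bids.*

*Proof.* Given two profiles that differ in one bid, let $b'$ be the one with the higher bid. By (2),

$$\frac{\Pr_{b'}[p=\rho]}{\Pr_b[p=\rho]}=\frac{w_{b'}(\rho)/w_b(\rho)}{Z_{b'}/Z_b}\in[e^{-\epsilon},e^\epsilon].$$

Multiply by $\Pr_b[p=\rho]$ and sum over $\rho\in S$. □

We turn to incentives. Fix a bidder $i$ and the other bids. Write $U(\beta)$ for her expected utility and $Z(\beta)$ for the sum of the weights when she bids $\beta$.

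**Theorem 2.** *In both versions of DEAR, $U(\beta)\le e^\epsilon U(v_i)$ for every bid $\beta$. Basic DEAR is $\epsilon$-truthful.*

*Proof.* All bids $\beta\ge\rho$ give the same demands at price $\rho$. They therefore give the same value to $a(\rho)=w(\rho)\,E[x_i\mid p=\rho]\ge0$. A bid below $\rho$ wins nothing at that price. Hence, with sums over $\rho\in\mathbb P$,

$$Z(\beta)U(\beta)=\sum_{\rho\le\beta}a(\rho)(v_i-\rho)\ \le\ \sum_{\rho\le v_i}a(\rho)(v_i-\rho)=Z(v_i)U(v_i),\tag{3}$$

because the second sum contains every positive term and no negative one. Since $U(v_i)\ge0$, and $Z(v_i)\le e^\epsilon Z(\beta)$ by (2), the first claim follows. In basic DEAR we have $U(\beta)\le1$, so $U(\beta)-U(v_i)\le(1-e^{-\epsilon})U(\beta)\le\epsilon$. □

Finally, we bound the revenue $REV=Q_b(p)$.

**Theorem 3.** *In both versions of DEAR, for every bid profile,*

$$E[REV]\ \ge\ \max\Big\{0,\ \frac{OPT}{7}-\frac{s}{\epsilon}\ln|\mathbb P|\Big\}\ \ge\ \frac{OPT}{7}-\frac{3s}{\epsilon}\ln\big(e+\epsilon\,OPT|\mathbb P|\big).$$

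*Proof.* Let $\rho^*$ be the price of an optimal allocation. That allocation uses each channel at most once per hexagon, so it sells at most $\min\{c,D_H(\rho^*)\}$ channels in $H$. Some color accounts for at least a seventh of its sales. Thus $Q_b(\rho^*)\ge OPT/7$, and $Z_b\ge e^{\epsilon\,OPT/(7s)}$. By Jensen's inequality $e^{E[X]}\le E[e^X]$,

$$e^{-\epsilon E[REV]/s}\ \le\ \sum_{\rho\in\mathbb P}\frac{w_b(\rho)}{Z_b}\cdot\frac1{w_b(\rho)}\ =\ \frac{|\mathbb P|}{Z_b}\ \le\ |\mathbb P|\,e^{-\epsilon\,OPT/(7s)}.\tag{4}$$

Taking logarithms, and noting that $REV\ge0$, proves the first inequality.

The second inequality only compares this bound with the one in [1]. If $\epsilon\,OPT\ge1$, then $\ln|\mathbb P|\le\ln(e+\epsilon\,OPT|\mathbb P|)$. Otherwise $OPT/7<3s/\epsilon$, and the rightmost expression is negative. □

With $s=1$, Theorems 1–3 imply Theorems 2–4 of [1].

## 5. EXTENSION TO BIDDERS WITH BUDGETS

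Section 4 already applies to extended DEAR. We record the resulting guarantees and then explain two conventions that they need.

### 5.1 Extended DEAR

**Theorem 4.** *With given budgets $B_i\in[0,c]$, extended DEAR has the following properties.*

1. *No bidder pays more than her budget, and a truthful bidder never has negative utility.*
2. *The price is $\epsilon$-differentially private in one bid. It is $2\epsilon$-differentially private when one bidder's bid and budget both change.*
3. *The expected revenue is at least $OPT/7-c\ln|\mathbb P|/\epsilon$, and at least $OPT/7-3c\ln(e+\epsilon\,OPT|\mathbb P|)/\epsilon$.*
4. *A false bid gains bidder $i$ at most $(e^\epsilon-1)E[u_i]$, where $E[u_i]$ is her expected utility when she bids truthfully. For $\epsilon\le2$, this is at most $4\epsilon E[u_i]$.*

*Proof.* A winner pays at most $p\lfloor B_i/p\rfloor\le B_i$ and has $b_i\ge p$, which proves (1). The first half of (2) is Theorem 1. For the second half, apply Theorem 1 twice, passing through the profile in which the bidder bids 0 and her budget has no effect. Part (3) is Theorem 3 with $s=c$. Part (4) follows from Theorem 2 and the inequality $e^\epsilon-1\le4\epsilon$, which holds at $0$ and $2$ and hence between them by convexity. □

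This implies Theorems 5 and 6 of [1], including the truthfulness parameter $4\epsilon\max_iE[u_i]$. The incentive analysis there assumes $e^{2\epsilon}<1+4\epsilon$, which forces $\epsilon<1$, so part (4) covers its whole range.

### 5.2 Scope of the Guarantees

The arguments in [1] consider false bids but not false budgets, and they take the optimal price from $\mathbb P$. We have kept both conventions. The extended theorem of [1] is false without either one.

*False budgets.* Take $c=1$ and $\mathbb P=\{1/4,1/2\}$, with two bidders in one hexagon, each having value and budget $1/2$. If one reports budget 1, the price distribution is unchanged and she still pays at most $1/2$. At $1/4$, the only price that gives her positive utility, her chance of winning rises from $1/2$ to $2/3$. Her expected utility is multiplied by $4/3$, however small $\epsilon$ is.

*Prices outside $\mathbb P$.* Take $c=1$ and $\mathbb P=\{1\}$, with $n$ non-interfering bidders of value 1 and budget $1/2$. DEAR sells nothing, whereas price $1/2$ would earn $n/2$. With that benchmark, the revenue bound would fail for large $n$.

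## 6. EVALUATION

The mechanism is unchanged, so we compare proofs. The middle column below combines the shortest general arguments we found for each part. All three routes need the geometry of Step 1, a sensitivity bound and the factor-7 count.

| Part | Zhu *et al.* [1] | Shortest earlier tools | This paper |
|---|---|---|---|
| Privacy | Separate losses for weight and normalizer | Monotone-score argument [8] | The same argument |
| Truthfulness | Privacy theorem, two cases with subcases, small $\epsilon$ | Best response at each price, then a change of distribution using privacy [7] | Display (3), comparing two partial sums of one sequence |
| Revenue | Two level sets, tail bound, conversion to a mean, choice of threshold | Log-probability formula, entropy identity, maximum-entropy theorem [9–11] | Display (4), in which the weights cancel |

The saving over [1] is the larger one. Against the combined tools it is more modest: the privacy step is the same, while the other two parts each lose an intermediate result. Truthfulness no longer passes through the privacy theorem. Revenue no longer passes through entropy, because the application of Jensen's inequality that would prove the maximum-entropy theorem is made directly to the revenue.

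Display (3) also supplies a step left unexplained in [1]. Equation (8) there replaces the price probabilities under an overbid by the truthful ones without losing any factor, which privacy alone does not justify. The conclusion is correct. For $\beta\ge v_i$, (2) gives $Z(\beta)\ge Z(v_i)$, so (3) gives $U(\beta)\le U(v_i)$.

## 7. CONCLUSION

We have reproved the guarantees of DEAR, with better constants, from two estimates on the sum of the price weights. Its stability under a change of one bid gives privacy of the price and approximate truthfulness in bids. Its lower bound gives the revenue guarantee against the best single price in $\mathbb P$. One argument serves both single-channel bidders and multi-channel bidders with given budgets.
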